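# Sharp Limits for Learning Kernels with Recurrent Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian processes for sequential data use either a fixed kernel on a window of inputs or a kernel learned through a recurrent network. We determine what the second choice can gain in the worst case over contractive state-space systems, driven by independent uniform inputs and observed in Gaussian noise. Fix the state dimension $d$, the input dimension $p$, the contraction factor $\rho$, and a sufficiently large Hölder ball of order $\beta>1$. To reach error $\varepsilon$, the best fixed kernel on input histories needs
$$\exp\Big((1+o(1))\,\frac{p\log^2(1/\varepsilon)}{2\beta^2\log(1/\rho)}\Big)$$
samples. Learning the kernel has a sharp threshold. With $\varepsilon^{-\theta}$ learned bits, polynomially many samples suffice if $\theta>(d+p)/\beta^2$, while $\exp(\Omega(\log^2(1/\varepsilon)))$ are needed if $\theta<(d+p)/\beta^2$. This gain cannot be obtained efficiently: if learning with errors is nearly exponentially hard and $d\ge2$, every learner needs time $\exp(\log^{2-o(1)}(1/\varepsilon))$, even one that predicts from past outputs. On a scale of infinitely smooth classes, we also locate the exact point at which both obstructions disappear.

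## 1. Introduction

Models of actuators, power grids and vehicles predict a response from a history of measurements. The history is long, but it often acts through a state with few coordinates. A Gaussian process (GP) with a standard kernel ignores this state and treats each lag as another input dimension.

Al-Shedivat et al. (2017) proposed passing the history through a recurrent network, placing a kernel on the result, and fitting the network by marginal likelihood. Their GP-LSTM outperformed window-based GPs on most of their tasks. The method rests on the premise that standard kernels capture recurrent structure poorly and that a suitable kernel can be learned at scale. Their theory addresses convergence of the optimizer to a stationary point, and leaves this premise open.

In this paper, we examine the premise for smooth systems that forget their past at an exponential rate. We answer three questions.

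*How well can a fixed kernel do?* Its sample complexity is quasi-polynomial in $1/\varepsilon$ at every finite smoothness $\beta>1$, and we find the leading constant in the exponent. The lower bound applies to kernels on input histories and needs only one hidden coordinate.

*How much of the kernel must be learned?* Sample complexity becomes polynomial when the number of learned bits passes $\varepsilon^{-(d+p)/\beta^2}$, in the sense of the exponent. This is the $\beta$-th root of the number of bits needed to describe a transition map to accuracy $\varepsilon$. The recurrent part need only be roughly correct, since the GP layer can supply the remaining accuracy.

*Can such a kernel be found efficiently?* Under a lattice hardness assumption, it cannot in the worst case, already with two hidden coordinates and one input. Nor can any other accurate predictor.

Finally, we show that smoothness removes these obstructions well before analyticity. If derivatives of order $j$ grow at most like $\exp(O(j^2))$, a fixed kernel learns in polynomial time. On the scale of classes defined below, this threshold is exact.

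## 2. Background

We study regression from sequences to reals, using one record $(u_t,y_t)_{t=1}^n$. The inputs are independent and identically distributed on $U=[-1,1]^p$.

**Recurrent models.** The data come from the stationary solution of
$$h_t=\phi(h_{t-1},u_t),\qquad y_t=\psi(h_t)+\sigma\xi_t ,$$
where $h_t\in\mathbb R^d$ is hidden and the $\xi_t$ are independent standard Gaussians, independent of the inputs. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm.

**Assumption 1.** The maps $\phi:\mathbb R^{d+p}\to\mathbb R^d$ and $\psi:\mathbb R^d\to\mathbb R$ are bounded by $B$, and $|\phi(h,u)-\phi(h',u)|\le\rho|h-h'|$, where $0<\rho<1$.

The noiseless output is then a function $f(v)$ of the history $v=(v_1,v_2,\dots)$, where $v_j=u_{t+1-j}$.

**Smoothness.** A bounded function is *band-limited to $m$* if its Fourier transform is supported in the ball of radius $m$. Let $\omega(x)=\beta x^\gamma$, where either $\gamma=1$ and $\beta>1$, or $\gamma>1$ and $\beta>0$.

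**Assumption 2.** For $F\in\{\phi,\psi\}$ and every $x\ge0$, there is a real function $F_x$, band-limited to $e^x$, with $\|F-F_x\|\le Be^{-\omega(x)}$.

By the theorems of Jackson and Bernstein, $\gamma=1$ is Hölder smoothness of order $\beta$. At integer $\beta$ it is the slightly larger Zygmund class, but our hard instances also lie in an ordinary $C^\beta$ ball. For $\gamma>1$, it describes infinitely smooth functions whose $j$-th derivatives are bounded by $\exp(O(j^{\gamma/(\gamma-1)}))$.

Let $\mathcal S$ be the class of systems satisfying both assumptions. A learner has *accuracy $\varepsilon$* if $\mathbb E(\hat f(v)-f(v))^2\le\varepsilon^2$ for every system in $\mathcal S$. The expectation is over the record and an independent history $v$.

**Gaussian processes.** The posterior mean of a centered GP with kernel $k$ lies in the span of the functions $k(\cdot,v^{(t)})$, where $v^{(t)}$ are the observed histories. A *kernel learner with a library of size $J$* lists $J$ kernels on input histories before seeing the outputs. It selects one by any rule, and returns any function in the corresponding span. We say that it learns $\log_2J$ bits.

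A fixed kernel has $J=1$. For a GP-LSTM in regression mode, the learned bits are those that store its weights and kernel hyperparameters.

**Conventions.** Throughout,
$$L=\log\frac1\varepsilon,\qquad \lambda=\log\frac1\rho,\qquad D=d+p,\qquad Q=\frac{p}{2\lambda}\Big(\frac L\beta\Big)^{2/\gamma}.$$
All other parameters are fixed as $\varepsilon\to0$, and constants $c,C$ may depend on them. Upper bounds hold for every input law on $U$. Lower bounds assume uniform inputs and $B\ge B_0(d,p,\rho,\beta,\gamma)$.

## 3. Related work

Boyd and Chua (1985) showed that systems with fading memory can be approximated by Volterra series. Miller and Hardt (2019) showed that a contractive recurrent model can be truncated to $O(L)$ lags. Window-based GPs are a standard tool for such systems (Kocijan et al., 2005; Särkkä, 2019).

The closest quantitative result is that of Pan, Hutter and Bölcskei (2024). They study Lipschitz systems with exponentially fading memory, without a finite-dimensional state, and obtain metric entropy $\exp(\Theta(L^2))$. That class is too large for any method. Ours has polynomial entropy, so our lower bounds reflect limits of kernels and of computation.

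Dimension counting is a classical way to bound linear methods (Barron, 1993), and approximation from libraries of subspaces was studied by Temlyakov (1998). Giordano, Ray and Schmidt-Hieber (2022) proved that GPs lose a polynomial factor on compositional functions. We obtain a superpolynomial loss at fixed state and input dimension. Our upper bounds use two established tools: mixed differences (Smolyak, 1963) and holomorphic dependence on parameters (Cohen and DeVore, 2015).

Cryptographic hardness is known for automata (Kearns and Valiant, 1994), periodic neurons (Song, Zadik and Bruna, 2021), and logistic autoregressive generators (Doron-Arad, Mehalel and Mossel, 2026). In these results, the dimension or the number of states grows. Sun et al. (2016) assume observability in order to avoid such hardness. Dogariu, Brahmbhatt and Hazan (2025) give prediction guarantees for autonomous nonexpansive systems in terms of an observer condition number, and a cryptographic example in which that number is large.

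Our reduction borrows the periodic readout from Song et al., the exchange of dimension for modulus from Brakerski et al. (2013), and the sampling of signed kernels from Lou, Bresler and Pananjady (2024). To our knowledge, hardness was not known with the dimensions, smoothness bound, contraction factor, input law and noise level all held fixed.

## 4. The limits of recurrent kernels

We state the results here and prove them in the appendices.

### 4.1 Fixed kernels

**Theorem 1.** *Fix $\delta\in(0,1)$ and let $\varepsilon$ be sufficiently small.*

*(a) There is a fixed kernel on the last $O(L)$ inputs whose GP posterior mean, fitted at regularly spaced times, has accuracy $\varepsilon$ with*
$$n\le\exp\big((1+\delta)Q+CL\big).$$
*It is computable in time polynomial in $n$.*

*(b) Suppose $\gamma<2$ and $\log(2+\log J)=o(L^{1/\gamma^2})$. Every kernel learner with a library of size $J$ and accuracy $\varepsilon$ needs $n\ge\exp((1-\delta)Q)$, even if $\sigma=0$.*

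For Hölder systems, the best error of a fixed kernel is therefore
$$\exp\Big(-(1+o(1))\,\beta\sqrt{2\lambda\log n/p}\Big).$$
Learning $\varepsilon^{-o(1)}$ bits does not change even the constant in this exponent.

To see where $Q$ comes from, note that a readout of amplitude $\varepsilon$ can oscillate at frequency $m=\exp((L/\beta)^{1/\gamma})$. It then sees the input at lag $j$ at frequency $m\rho^j$. The product of $(m\rho^j)^p$ over the relevant lags is about $e^Q$. The transition can also create new high frequencies at every step, and the main work in part (a) is to control them.

### 4.2 Learned kernels

**Theorem 2.** *Let $\gamma=1$, fix $\theta>0$, and let $\varepsilon$ be sufficiently small.*

*(a) If $\theta>D/\beta^2$, there is a library of recurrent kernels with $\log J\le\varepsilon^{-\theta}$ such that maximizing the marginal likelihood and returning the posterior mean has accuracy $\varepsilon$ with $n\le\varepsilon^{-C}$.*

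*(b) If $\theta<D/\beta^2$, every kernel learner with $\log J\le\varepsilon^{-\theta}$ and accuracy $\varepsilon$ needs $n\ge\exp(cL^2)$.*

Each kernel in (a) runs a candidate transition over a window, then applies a fixed base kernel to the whole sequence of hidden states and inputs. The GP uses disjoint windows and a prescribed noise variance. The candidate needs accuracy only slightly better than $\varepsilon^{1/\beta}$.

Classes with $\gamma>1$ are contained in Hölder classes. Hence every class $\mathcal S$ can be learned from polynomially many samples.

### 4.3 Optimization

The search in Theorem 2(a) is exhaustive. We now ask whether it can be replaced by an efficient procedure.

Let $\mathbb T=\mathbb R/\mathbb Z$, and for each $N$ fix an integer $q\in[N^3,2N^3]$. Draw a secret $s$ uniformly from $\{\pm1\}^N$. A sample of *learning with errors* (LWE; Regev, 2009) is a pair $(a,b)$, where $a$ is uniform on $(q^{-1}\mathbb Z/\mathbb Z)^N$ and
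$$b=a\cdot s+e\pmod 1,\qquad e\sim\mathcal N(0,N^{-2}).$$

**Assumption 3.** For every $\delta>0$ and all large $N$, no randomized circuit of size $2^{N^{1-\delta}}$ distinguishes LWE samples from samples with independent uniform $b$ with advantage $1/10$.

Brakerski et al. (2013) relate binary secrets to uniform ones. The fastest known attacks take time $2^{N^{1-o(1)}}$ (Kirchner and Fouque, 2015).

The next theorem allows arbitrary learners. At test time, they may see past outputs as well as past inputs. It thus covers all three modes of Al-Shedivat et al.: regression, autoregression and free simulation. Running time includes reading the records, training, and making one prediction.

**Theorem 3.** *Let $1\le\gamma<2$, $d\ge2$ and $\sigma>0$. There is a constant $C$ such that, for all large squares $N$, a learner with accuracy $\exp(-C(\sqrt N\log N)^\gamma)$ and running time $T\le2^N$ yields an LWE distinguisher with advantage $1/10$ and size $T^{O(1)}e^{O(\sqrt N\log N)}$.*

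*Under Assumption 3, accuracy $\varepsilon$ therefore requires time $\exp(L^{2/\gamma-o(1)})$.*

For Hölder systems, hardness $2^{N^{1/2+\delta}}$ for a single $\delta>0$ already excludes polynomial time. Since $Q=O(L)$ exactly when $\gamma\ge2$, Theorems 1 and 3 give the following.

**Corollary 4.** *A fixed kernel learns $\mathcal S$ from polynomially many samples if and only if $\gamma\ge2$. If $d\ge2$, $\sigma>0$ and Assumption 3 holds, then $\mathcal S$ is learnable in polynomial time if and only if $\gamma\ge2$.*

## 5. Discussion

For finitely smooth systems, learning a recurrent kernel reduces sample complexity from quasi-polynomial to polynomial. This supports the statistical premise of GP-LSTM. Under Assumption 3, however, no efficient optimizer realizes the gain on the whole class when $d\ge2$. A general guarantee for such a method must use further structure, such as observability.

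Our results are asymptotic and worst-case, and the hard systems depend on $\varepsilon$. The unconditional lower bounds concern kernels on inputs; predictors that use past outputs are covered only by Theorem 3. We have not optimized the polynomial in Theorem 2(a). Computational hardness for $d=1$ remains open.

## Appendix A. Approximation tools

A function $G$ band-limited to $m$ extends to an entire function and satisfies Bernstein's inequalities (Nikol'skii, 1975):
$$|G(z)|\le e^{m|\operatorname{Im}z|}\|G\|,\qquad \|\nabla G\|\le m\|G\|. \tag{1}$$
Applying linear functionals extends these to vector and matrix values.

Apply (1) to $F_{x+1}-F_x$ and sum. Uniformly over $\mathcal S$, we obtain three facts:

- $F$ and all $F_x$ are $C$-Lipschitz.
- $\|\nabla F_x-\nabla F\|\to0$ as $x\to\infty$.
- If $\gamma=1$ and $0<\alpha<\min(1,\beta-1)$, all $\nabla F_x$ are $\alpha$-Hölder with constant $C$.

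Define the truncated filter $f_K(v)=\psi(h^{(0)})$ by $h^{(K)}=0$ and $h^{(j-1)}=\phi(h^{(j)},v_j)$. Contraction gives $\|f-f_K\|\le C\rho^K$. It also shows that changing $\phi,\psi$ uniformly by $\eta$ changes $f_K$ by at most $C\eta$. Below, $K=\lceil L/\lambda\rceil$.

**Lemma 1.** *Let $F$ be entire, with $|F(z)|\le C_0$ whenever each $z_j$ lies in $\{|z|\le R_j\}\cup\{1\}$. Then*
$$\Big|\sum_{z\in\{0,1\}^r}(-1)^{\sum z_j}F(z)\Big|\le C_0\prod_j\frac2{\max(1,R_j)}.$$

*Proof.* Take one difference at a time. Use the Schwarz lemma if $R_j\ge1$, and the triangle inequality otherwise. ∎

Call $F$ *$M$-regular* if $\|\partial_i^jF\|\le M^j(j!)^2$ for every coordinate $i$ and all $j\ge0$. By Leibniz's rule, the product of an $M$-regular and an $M'$-regular function is $(M+M')$-regular. A sum of $M$-regular functions with nonoverlapping supports is $M$-regular.

**Lemma 2.** *If $F$ is $M$-regular, $M\ge1$ and $\delta>0$, then $F$ satisfies Assumption 2 with constant $C_\delta\exp\{\omega((1+\delta)\log M)\}$.*

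*Proof.* For $x\le(1+\delta)\log M$, take $F_x=0$.

Otherwise, use Favard's inequality (Timan, 1963): a bounded function on $\mathbb R$ is within $(\pi/2)m^{-j}\|F^{(j)}\|$ of a function band-limited to $m$. Apply a de la Vallée Poussin operator in each coordinate, with $m=ce^x$. The error is at most $C(M/m)^j(j!)^2$. Taking $j=\lfloor\frac12\sqrt{m/M}\rfloor$ bounds it by
$$C\exp\big(-ce^{\delta x/(2+2\delta)}\big)\le C_\delta e^{-\omega(x)}.\qquad∎$$

Fix a $C$-regular bump $0\le\chi\le1$ that equals one on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Such Gevrey bumps are standard. Put $\operatorname{sat}(x)=\int_0^x\chi(y/8)\,dy$. This function is 1-Lipschitz and equals $x$ on $[-2,2]$, and $\operatorname{sat}/4$ is $C$-regular.

## Appendix B. A fixed kernel: proof of Theorem 1(a)

It suffices to obtain accuracy $C\varepsilon$ with $O(\delta)$ in place of $\delta$, for small $\delta$.

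### B.1 Expansion over frequency paths

Put $\mu=(1-\delta)\lambda$ and choose $\rho_1\in(\rho,e^{-\mu})$. Let $C_1$ bound all $\|\nabla\phi_x\|$. Choose $c_0,c_1,c_2>0$ such that
$$e^{c_0+c_1+\mu}(\rho_1c_0+C_1c_1)\le c_0-c_2. \tag{2}$$
Let $x_*\ge\max(1,\mu)$ be a large constant. In particular, $\|\partial_h\phi_x\|\le\rho_1$ for $x\ge x_*$.

A *path* is a sequence of nonnegative integers $n_0,\dots,n_K$. It determines levels
$$x_{-1}=x_*,\qquad x_j^\circ=\max(x_{j-1}-\mu,x_*),\qquad x_j=x_j^\circ+\mu n_j .$$
Position $j$ is a *jump* if $n_j>0$.

In $f_K$, position $0$ holds the map $F=\psi$, and position $j\ge1$ holds the copy of $F=\phi$ that reads $v_j$. Replace this map by $F_{x_j}$ if $j$ is not a jump, and by
$$F_{x_j}-z_j(F_{x_j}-F_{x_j-\mu})$$
if it is. Let $\Delta_{\mathbf n}(v)$ be the mixed difference of the resulting composition in the variables $z_j$, as in Lemma 1. Telescoping successively at positions $0,1,\dots,K$ gives
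$$f_K=\sum_{\mathbf n}\Delta_{\mathbf n}.$$
Absolute convergence follows from the next estimate.

Suppose that
$$|\operatorname{Im}v_j|\le c_1e^{-x_j},\qquad |z_j|\le R_j:=c_3\exp\{\omega(x_j-\mu)-x_{j-1}\}, \tag{3}$$
where $c_3=c_2e^{-c_0-c_1}/(2B)$. We claim that $|\operatorname{Im}h^{(j)}|\le c_0e^{-x_j}$ for all $j$.

This holds for $j=K$. If it holds at $j$, then (1), (2) and $x_j\ge x_{j-1}-\mu$ give
$$|\operatorname{Im}\phi_{x_j}(h^{(j)},v_j)|\le e^{c_0+c_1}(\rho_1c_0+C_1c_1)e^{-x_j}\le(c_0-c_2)e^{-x_{j-1}}.$$
The term containing $z_j$ has modulus at most $c_2e^{-x_{j-1}}$. This proves the claim. Applying (1) at position $0$ shows that the composition is bounded by $C$ on the set (3).

Assign to each jump the cost
$$\kappa_j=\begin{cases}\beta\mu n_j,&\gamma=1,\\ (1-\delta)\,\omega(x_j),&\gamma>1.\end{cases}$$
For any prescribed $T_0\ge0$, a large enough $x_*$ ensures that
$$\kappa_j\ge\mu n_j,\qquad \log(R_j/2)\ge\kappa_j+T_0 .$$
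For $\gamma=1$, this follows from $\beta x_j-x_{j-1}\ge\beta\mu n_j+(\beta-1)x_*-\mu$. For $\gamma>1$, use $x_{j-1}\le x_j$ and $\omega(x-\mu)-x-(1-\delta)\omega(x)\to\infty$.

Lemma 1 now yields, for $v$ as in (3),
$$|\Delta_{\mathbf n}(v)|\le C\prod_{\text{jumps}}e^{-\kappa_j-T_0}. \tag{4}$$

Choose $T_0$ so that $1+e^{-T_0}\sum_{i\ge1}e^{-\delta\mu i}\le e^{\delta\lambda}$. Keep the paths of total cost at most $L'=(1+\delta)L/(1-\delta)$. By (4), the other paths contribute at most
$$Ce^{-(1-\delta)L'}e^{\delta\lambda(K+1)}\le C\varepsilon .$$
A kept path has $\sum n_j\le L'/\mu$, so there are $e^{O(L)}$ kept paths.

### B.2 The area under a path

Let $a_j=(x_j-x_*)/\mu$, so that $a_j=(a_{j-1}-1)_++n_j$. With $P(a)=a(a+1)/2$, we have $P(a)-P((a-1)_+)=a$ for nonnegative integers $a$. Telescoping gives
$$\sum_{j=0}^Ka_j\le\sum_{\text{jumps}}\big[P(a_j)-P(a_j-n_j)\big].$$

If $\gamma=1$, use $a_j\le n_0+\dots+n_j$ and convexity. The right side is at most $P(\sum n_j)\le P(L'/(\beta\mu))$.

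If $\gamma>1$, the right side is at most $\sum_{\text{jumps}}x_j^2/(2\mu^2)$, while $\sum_{\text{jumps}}x_j^\gamma\le L'/((1-\delta)\beta)$. For $\gamma\le2$, use $\sum x_j^2\le(\sum x_j^\gamma)^{2/\gamma}$. For $\gamma>2$, use $x_j^2\le x_j^\gamma$.

In all cases, every kept path satisfies
$$p\sum_{j=1}^Kx_j\le Q',\qquad Q'=(1+O(\delta))Q+O(L). \tag{5}$$

### B.3 Polynomial features

Fix a kept path and substitute $v_{j,i}=\cos\vartheta_{j,i}$. By (4), $\Delta_{\mathbf n}$ is bounded by $C$ when $|\operatorname{Im}\vartheta_{j,i}|\le\tau_j:=ce^{-x_j}$. Its Fourier coefficient at $\alpha\in\mathbb Z^{pK}$ is therefore at most $Ce^{-|\alpha|_\tau}$, where $|\alpha|_\tau=\sum_{j,i}\tau_j|\alpha_{j,i}|$. For fixed $s\in(0,1]$, (5) gives
$$\sum_\alpha e^{-s|\alpha|_\tau}\le\prod_j\Big(\frac3{s\tau_j}\Big)^p\le e^{Q'+O_s(L)}. \tag{6}$$

Retain the indices with $|\alpha|_\tau\le2Q'+C'L$, where $C'$ is large. By (6) with $s=\frac12$, the truncation errors of all kept paths sum to at most $\varepsilon$. By (6) with $s=\delta$, the total number of retained indices is at most $\exp((1+2\delta)Q'+O(L))$.

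The series are even in each angle, so they are combinations of products $T_\alpha$ of Chebyshev polynomials. We have thus constructed a set $\Lambda$, independent of the system, with
$$\log|\Lambda|\le(1+O(\delta))Q+O(L),$$
such that every $f$ is uniformly within $C\varepsilon$ of some $g=\sum_{\alpha\in\Lambda}g_\alpha T_\alpha$. Orthogonality under the arcsine law gives $\sum g_\alpha^2\le C2^{pK}$.

### B.4 Regression

Use the kernel $k(v,v')=|\Lambda|^{-1}\sum_{\alpha\in\Lambda}T_\alpha(v)T_\alpha(v')$ with noise variance one. Then $k(v,v)\le1$, and the squared norm of $g$ in its reproducing space is $\|g\|_k^2\le C2^{pK}|\Lambda|$.

Take $n'=\lceil2^{pK}|\Lambda|/\varepsilon^2\rceil$ disjoint blocks of length $G=\lceil\lambda^{-1}\log n'\rceil$, and use the last output of each. Each target is the sum of $f_G$ on its block, noise, and a remainder bounded by $C/n'$.

Add an independent test block. Let $\mathbf K$ be the Gram matrix of all $n'+1$ blocks, and put $H=\mathbf K(\mathbf K+I)^{-1}$. Then $(H^2)_{ii}\le H_{ii}\le\frac12$ and $\operatorname{tr}H\le|\Lambda|$. The prediction at block $i$ from the other targets $Y_j$ is
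$$\frac{\sum_{j\ne i}H_{ij}Y_j}{1-H_{ii}}.$$
We bound its three parts using exchangeability of the blocks.

- For the vector $\mathbf f$ of values of $f_G$, the error is $(\mathbf f-H\mathbf f)_i/(1-H_{ii})$. Optimality of ridge regression gives $|\mathbf f-H\mathbf f|^2\le Cn'\varepsilon^2+\|g\|_k^2$.
- The noise contributes mean square at most $4\sigma^2|\Lambda|/n'$.
- The remainders contribute at most $C/n'$, by Cauchy–Schwarz.

The risk is $O(\varepsilon^2)$, and $n=Gn'$ has the stated size. Enumerating the paths and $\Lambda$, and solving the linear system, takes time polynomial in $n$. ∎

## Appendix C. A learned kernel: proof of Theorem 2(a)

Again it suffices to obtain accuracy $C\varepsilon$.

### C.1 The library

Let $m=\varepsilon^{-1/\beta}$ and $x=\log m$. Choose $\beta'<\beta$ and $0<\kappa\le\beta-1$ with $(1+\kappa)D/(\beta\beta')<\theta$.

The admissible transitions lie in a $C^{\beta'}$ ball. On the box $[-B,B]^d\times U$, such a ball has entropy $O(\eta^{-D/\beta'})$ at scale $\eta$ (Kolmogorov and Tikhomirov, 1959). Hence there is an $m^{-1-\kappa}$-net of admissible transitions with $\log J\le\varepsilon^{-\theta}$.

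Let $\hat\phi$ be the member nearest to $\phi$. Run it over the window to obtain states $\hat h^{(j)}$, and put $o_j=(\hat h^{(j)},v_j)$. Replace $\phi,\psi$ by $\phi_x,\psi_x$, at a cost of $C\varepsilon$. The scaled errors $e_j=m(h^{(j)}-\hat h^{(j)})$ then satisfy
$$e_K=0,\qquad e_{j-1}=G_{o_j}(e_j),\qquad G_{(h,u)}(e)=m\big[\phi_x(h+e/m,u)-\hat\phi(h,u)\big].$$
The output is $\psi_x(\hat h^{(0)}+e_0/m)$. In this expression, round $\hat h^{(0)}$ to a grid of mesh $\varepsilon$, at another cost of $C\varepsilon$.

Fix $\rho_1\in(\rho,1)$ and $c_0>0$ with $\rho_1e^{c_0}<1$. On the complex ball $|e|\le c_0$, (1) gives
$$|G_o(e)|\le Cm^{-\kappa}+\rho_1e^{c_0}c_0\le c_0-c \tag{7}$$
for small $\varepsilon$. On the same ball, with $\alpha=\kappa/(1+\kappa)$,
$$|G_o(e)-G_{o'}(e)|\le C|o-o'|^\alpha. \tag{8}$$
Indeed, at $e=0$ the difference is at most $C\min(m^{-\kappa},m|o-o'|)\le C|o-o'|^\alpha$. Also,
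$$G_o(e)-G_o(0)=\int_0^1\partial_h\phi_x(h+te/m,u)\,e\,dt .$$
The function $\partial_h\phi_x$ is $\alpha$-Hölder. Applying (1) to the difference of two of its translates extends this bound to the complex arguments above.

### C.2 The base kernel

Let $G^{[i]}_o$ be $G$ evaluated at the center of the level-$i$ dyadic cell of the box that contains $o$. Telescope in $i$ at each of the $K$ positions. This writes the output as a sum of mixed differences $\Delta_{\mathbf n}$, indexed by $\mathbf n\in\{0,1,\dots\}^K$.

By (7) and (8), the map $G^{[i]}-z(G^{[i]}-G^{[i-1]})$ preserves the ball when $|z|\le c2^{\alpha i}$ or $z=1$. Lemma 1 gives
$$|\Delta_{\mathbf n}|\le C^{K+1}2^{-\alpha\sum n_j}.$$
For large $C'$, the terms with $\sum n_j>C'L$ sum to at most $\varepsilon$.

There are $e^{O(L)}$ remaining terms. Each depends only on the rounded $\hat h^{(0)}$ and on the level-$n_j$ cell of each $o_j$. It is therefore constant on the parts of a partition of size $e^{O(L)}$.

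Define $k_{\hat\phi}(v,v')$ as the fraction of these partitions in which $v$ and $v'$ share a part. This kernel depends on $\hat\phi$ but not on the true system. For some $P=e^{O(L)}$, it has a unit-norm feature map $\Phi_{\hat\phi}$ into $\mathbb R^P$. For the nearest $\hat\phi$, some $g=w_*\cdot\Phi_{\hat\phi}$ satisfies $|w_*|^2\le P$ and $\|g-f\|\le C\varepsilon$.

### C.3 Marginal likelihood

Use $n'$ disjoint windows and the GP noise variance $\nu=n'\varepsilon^4/P$. Up to a positive factor and an additive constant, the negative log marginal likelihood is
$$\min_w\{|y-\Phi w|^2+\nu|w|^2\}+\nu\log\det(I+\mathbf K/\nu).$$
Since $\mathbf K$ has rank at most $P$ and trace $n'$, the last term lies between $0$ and $\nu P\log(1+\varepsilon^{-4})\le n'\varepsilon^2$.

Let $\hat g$ be the selected posterior mean, with weights $\hat w$. Comparing with $g$ on the training windows gives
$$|y-\hat g|^2+\nu|\hat w|^2\le|y-g|^2+2n'\varepsilon^2 .$$
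Let $Z$ be the largest squared norm, over the library, of the projection of the noise onto the span of the features and $g$. Gaussian tails and a union bound give $\mathbb EZ^2\le C(P+\log J)^2$. Expanding the squares yields
$$|\hat g-g|^2+\nu|\hat w|^2\le C(n'\varepsilon^2+Z).$$

Take $n'=\lceil P^4\varepsilon^{-8}\log(2PJ)\rceil$. The expected empirical mean of $(\hat g-g)^2$ is then $O(\varepsilon^2)$, and $\mathbb E|\hat w|^4\le C(P/\varepsilon^2)^2$.

The population mean differs from the empirical one by at most $(|\hat w|^2+P)X$. Here $X$ is the largest operator-norm error, over the library, in the empirical second-moment matrix of the candidate's features joined with those of $g$. Entrywise Hoeffding bounds give $\mathbb EX^2\le CP^2\log(2PJ)/n'$. By Cauchy–Schwarz, the risk is $O(\varepsilon^2)$. Finally, $n=Kn'$ is polynomial in $1/\varepsilon$. ∎

## Appendix D. Lower bounds for kernel learners

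### D.1 Libraries of subspaces

Cut $U$ into $M^p$ equal cubes, and let $t(u)\in[-\frac12,\frac12]^p$ be the rescaled position of $u$ in its cube. Fix $r\in(0,1)$, let $\Omega\to\infty$, and let $\ell$ be the least integer with $\Omega r^\ell\le1/\log\Omega$. Let $\mathcal G$ record the cubes of $v_1,\dots,v_\ell$ and the exact values of all older inputs.

Suppose that each history has labels $\pi=(\pi_1,\dots,\pi_\ell)$ from a finite set. Attach to each label $a$ an independent uniform vector $w_a\in[-1,1]^p$.

**Lemma 3.** *Let $F_w$ be functions of modulus one, and let $E$ be a set of histories of probability $1-o(1)$ on which the labels are distinct. Assume:*

1. *Given $\mathcal G$, the vector $\pi$ takes at most $C^\ell$ values.*
2. *Each label occurs in $\pi$ with probability at most $\kappa_0$, where $\kappa_0\log(2J)\to0$.*
3. *For some $F_*$ of modulus one that does not depend on $w$, uniformly in $w$ and on $E$,*
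$$F_w=\tilde F_w+o(1),\qquad \tilde F_w=F_*\exp\Big(i\Omega\sum_{j\le\ell}r^{j-1}w_{\pi_j}\cdot t(v_j)\Big).$$

*Take any $J$ real subspaces of $L^2$ of dimension at most $n$, where*
$$\log n\le(1-\delta)\frac{p\log^2\Omega}{2\log(1/r)} .$$
*For large $\Omega$, with probability at least $\frac12$ over $w$, one of $\operatorname{Re}F_w$ and $\operatorname{Im}F_w$ has distance more than $\frac12$ from all these subspaces.*

*Proof.* Fix a complex subspace $V$ of dimension at most $2n$. Given $\mathcal G$, the positions $t(v_1),\dots,t(v_\ell)$ are uniform on a unit cube. Let $E_\pi$ be the part of this cube on which $E$ holds and the labels equal $\pi$.

Project $\tilde F_w$ in $L^2(E_\pi)$ onto the restriction of $V$, and write the squared norm of the projection as $|E_\pi|X_\pi(w)$. Then $0\le X_\pi\le1$, and $X_\pi$ depends only on $w_{\pi_1},\dots,w_{\pi_\ell}$.

The frequency vector $(\Omega r^{j-1}w_{\pi_j})_j$ is uniform on a box. Apply Plancherel's theorem to each member of an orthonormal basis of the restricted space. This gives
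$$|E_\pi|\,\mathbb E_wX_\pi\le\frac{2n}{N_0},\qquad N_0=\prod_{j\le\ell}\Big(\frac{\Omega r^{j-1}}{4}\Big)^p .$$
Since $\log N_0=(1-o(1))\,p\log^2\Omega/(2\log(1/r))$, we have $nC^\ell/N_0\to0$.

Suppose that the set $W=\{w:\operatorname{dist}(F_w,V)^2\le\frac12\}$ has probability at least $1/(2J^2)$. Let $\nu$ be the law of $w$ conditioned on $W$. Its relative entropy with respect to the uniform law is at most $\log(2J^2)$.

We use Shearer's inequality for a product reference measure (Madiman and Tetali, 2010). It says that restriction to a random set of coordinates, containing each with probability at most $\kappa_0$, retains on average at most a fraction $\kappa_0$ of the relative entropy. By condition 2 and Pinsker's inequality, the marginals $\nu_\pi$ have average total variation distance $o(1)$ from uniform. Therefore
$$\mathbb E_\nu\operatorname{dist}_{L^2(E)}(\tilde F_w,V)^2\ge\mathbb E_{\mathcal G}\sum_\pi|E_\pi|\,(1-\mathbb E_\nu X_\pi)\ge\mathbb P(E)-\frac{2nC^\ell}{N_0}-o(1).$$
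The right side tends to one, which contradicts condition 3 and the definition of $W$.

Apply this to the complexifications of all $J^2$ sums of two library subspaces. With probability at least $\frac12$, $F_w$ has squared distance more than $\frac12$ from every such sum. Its real and imaginary parts cannot then both be within $\frac12$ of the library. ∎

We apply the lemma with $F_w=e^{imh_1}$, where $h_1$ now denotes the first coordinate of the current state. The readout is $5\varepsilon\cos(mh_1)$ or $5\varepsilon\sin(mh_1)$. Both are admissible when $B\ge5$ and $\omega(\log m)\le L$.

Choose $w$ and the readout at random. Given the training inputs, the library determines $J$ subspaces that are independent of these choices. The average risk is then at least $\frac14(5\varepsilon/2)^2>\varepsilon^2$, so the learner does not have accuracy $\varepsilon$.

It remains to construct the transitions. Let $\chi_L$ be a $CL^2$-regular product cutoff, supported on the centered unit cube, that equals one at distance at least $L^{-2}$ from its boundary.

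### D.2 Proof of Theorem 1(b)

Take $M=\lceil L^3(2+\log J)\rceil$, $r=\rho$ and $m=\exp((L/\beta)^{1/\gamma})$. Define
$$g(u)=\chi_L(t(u))\,w_{\operatorname{cube}(u)}\cdot t(u),\qquad \phi(h,u)=\big(\rho\operatorname{sat}(h_1)+\eta g(u),0,\dots,0\big),$$
with $g=0$ outside $U$. Up to a constant factor, $g$ is $CL^2M$-regular. By Lemma 2, the system is admissible with $\eta=\exp\{-\omega(2\log(CL^2M))\}$.

The condition on $J$ gives $\log(1/\eta)=o(L^{1/\gamma})$. Thus $\Omega=m\eta$ satisfies $\log\Omega=(1-o(1))(L/\beta)^{1/\gamma}$, and $\ell=O(L)$.

The state is $O(\eta)$, so $mh_1=\Omega\sum_j\rho^{j-1}g(v_j)$. The terms with $j>\ell$ sum to $o(1)$. Let $\pi_j$ be the cube of $v_j$, and let $E$ require distinct labels and $\chi_L(t(v_j))=1$ for $j\le\ell$. Then
$$\mathbb P(E)\ge1-C\ell L^{-2}-\ell^2/M,\qquad \kappa_0\le\ell/M .$$
All conditions of Lemma 3 hold, and $p\log^2\Omega/(2\lambda)=(1-o(1))Q$. ∎

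### D.3 Proof of Theorem 2(b)

Choose $\mu\in(\theta/D,1/\beta^2)$ and $\kappa>0$ with $\mu(\beta+2\kappa)<1/\beta$. Put
$$M=\lceil\varepsilon^{-\mu}\rceil,\qquad \eta=M^{-\beta-\kappa},\qquad m=M^{\beta+2\kappa},\qquad \Omega=M^\kappa,\qquad r=\rho/3 .$$
Cut $[-1,1]^D$ into $M^D$ cubes, with local positions $t(h,u)$. Define
$$g(h,u)=\chi_L(t(h,u))\,w_{\operatorname{cube}(h,u)}\cdot t(u),$$
extended by zero, and
$$\phi(h,u)=r\big(\operatorname{sat}h_1+\operatorname{sat}u_1,\ \operatorname{sat}h_1,\dots,\operatorname{sat}h_{d-1}\big)+\big(\eta g(h,u),0,\dots,0\big).$$
Its Lipschitz constant in $h$ is at most $2r+C\eta L^2M\le\rho$. Lemma 2 with $\delta<\kappa/\beta$ gives Assumption 2. Also $m\le\varepsilon^{-1/\beta}$, so the readouts are admissible.

Let $\bar h$ be the trajectory for $w=0$. It stays in $[-\frac12,\frac12]^d$. It has bounded density, because given the older inputs it is an invertible triangular affine function of the first coordinates of the last $d$ inputs.

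Let $\bar h^{(j)}$ be its state just before it reads $v_j$, and let $\pi_j$ be the cube of $(\bar h^{(j)},v_j)$. Given $\mathcal G$, each $\bar h^{(j)}$ is known within $O(1/M)$, which gives condition 1. Bounded density gives $\kappa_0\le C\ell M^{-D}$, and hence condition 2.

Let $E$ require distinct labels and that all $\ell$ cutoffs equal one. As before, $\mathbb P(E)=1-o(1)$. Since $|h-\bar h|\le C\eta$ at all times,
$$m(h_1-\bar h_1)=\Omega\sum_jr^{j-1}g(\bar h^{(j)},v_j)+O(\Omega\eta L^2M).$$
The error is $O(L^2M^{1-\beta})=o(1)$. Thus condition 3 holds with $F_*=e^{im\bar h_1}$. Since $\log\Omega\ge\kappa\mu L$, Lemma 3 gives $n\ge\exp(cL^2)$. ∎

## Appendix E. Computational hardness: proof of Theorem 3

Write $N=k^2$, and arrange the secret as $(s_{j,i})_{j,i\le k}$. Put $S_j=\sum_is_{j,i}q^{i-1}$, so that $0<|S_j|\le q^k$.

### E.1 The system

Only the first input coordinate, written $u$, and two state coordinates, written $(x,z)$, are used. Let cell $0$ be $[-1,0)$, and let cell $j$ be $[(j-1)/k,j/k)$ for $1\le j\le k$. Let $t(u)\in[-\frac12,\frac12)$ be the rescaled position of $u$ in its cell.

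On cell $j$, put $P_j(u)=\chi(t(u))$ and $I_j(u)=\chi(2t(u))$, and set both to zero elsewhere. Thus $I_j>0$ implies $P_j=1$. With
$$r=\rho/2,\qquad \Delta=e^{-k^{1/4}},\qquad \zeta=e^{-k},\qquad \eta=\zeta q^{-k},$$
define
$$\begin{aligned}
\operatorname{err}(z,u)&=1-I_0(u)-\sum_{j\ge1}I_j(u)\,\chi\big(2(z/\Delta-j+1)\big),\\
x'&=r(1-P_0(u))\operatorname{sat}x+\zeta\operatorname{err}(z,u),\\
z'&=r(1-P_0(u))\operatorname{sat}z+\sum_{j\ge1}P_j(u)\big[\Delta(j-r(j-1))+4\eta r^jS_jt(u)\big],\\
\psi(x,z)&=A\,\chi\Big(\frac x{\zeta r^k}\Big)\,\chi\big(2(z/\Delta-k)\big)\cos\frac{2\pi(z-k\Delta)}{\eta r^k}.
\end{aligned}$$
Cell $0$ closes a forget gate. The coordinate $z$ counts steps and carries a phase in its fine digits. The coordinate $x$ records departures from the intended order of cells.

The Jacobian in $(x,z)$ has diagonal entries bounded by $r$ and off-diagonal entry $O(\zeta/\Delta)$. It therefore has norm at most $\rho$ for large $k$.

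For smoothness, apply Lemma 2 to each term. The terms containing $\operatorname{sat}$ do not depend on $k$. The term $\zeta\operatorname{err}$ is $O(\zeta)$ times an $O(1/\Delta)$-regular function. The sum in $z'$ is $O(k\Delta)$ times an $O(k)$-regular function. The last two terms thus satisfy Assumption 2 with constants tending to zero. Finally, $\psi/A$ is $e^{O(k\log k)}$-regular. The system belongs to $\mathcal S$ with
$$A=\exp\big(-C(k\log k)^\gamma\big).$$

Call $k+1$ consecutive inputs a *run* if they lie in cells $0,1,\dots,k$, in that order. For a run with positions $t_0,\dots,t_k$, put
$$\vartheta_j=4t_j\bmod1\quad(1\le j\le k),\qquad \Gamma=\chi\Big(\sum_{j=0}^kr^{-j}\big(1-\chi(2t_j)\big)\Big).$$

**Lemma 4.** *The noiseless output is $A\Gamma\cos(2\pi S\cdot\vartheta)$ at the end of a run, and zero at all other times.*

*Proof.* Along the stationary trajectory, $0\le x\le1$. Say that $z$ is at level $j$ if $|z-j\Delta|<\Delta/4$.

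Consider a step with $\operatorname{err}<1$ and input in cell $j$. Then $I_j>0$. If $j=0$, the step gives $z'=0$. If $j\ge1$, it starts at level $j-1$, and
$$z'-j\Delta=r\big(z-(j-1)\Delta\big)+4\eta r^jS_jt(u). \tag{9}$$
In both cases it ends at level $j$.

A nonzero output requires $x<\zeta r^k/2$ and level $k$. More generally, suppose that a step ends at level $j$ with $x<\zeta r^j/2$. Then $\operatorname{err}<1$, so its input lies in cell $j$ and $I_j>0$. If $j\ge1$, the preceding state is at level $j-1$ and has $x<\zeta r^{j-1}/2$. By backward induction, a nonzero output occurs only after a run with all $I_j>0$.

On such a run, the first step erases the old state. By (9), after step $j$,
$$z=j\Delta+\eta r^j\sum_{1\le i\le j}4S_it_i .$$
The second term has modulus at most $2k\zeta\le\Delta/8$, so every cutoff in $z$ along the run equals one. The final value of $x$ is therefore $\zeta\sum_jr^{k-j}(1-\chi(2t_j))$, which gives the formula. On a run where some $I_j$ vanishes, both the output and $\Gamma$ are zero. ∎

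Distinct runs are disjoint, and $\Gamma$ does not depend on the secret. These two facts allow us to simulate an entire record.

### E.2 Converting samples

**Lemma 5.** *In time $e^{O(k\log k)}$, one can convert an LWE sample $(a,b)$ into $(\vartheta,b)$, with $\vartheta\in\mathbb T^k$ computed from $a$ alone. Its law is within total variation $e^{-2N}$ of the law of $(\vartheta,S\cdot\vartheta+e')$, where $\vartheta$ is uniform and $e'\sim\mathcal N(0,3N^{-2})$ is independent.*

*Proof.* Let $\tau=N^{-3/2}$, so that $\tau^2|s|^2=N^{-2}$. Put $a'=a+g_1$ with $g_1\sim\mathcal N(0,\tau^2I)$. The pair $(a',b-a'\cdot s)\in\mathbb T^{N+1}$ has Fourier coefficients
$$\mathbf 1\{\xi\in q\mathbb Z^N\}\exp\big\{-2\pi^2(\tau^2|\xi-ls|^2+l^2/N^2)\big\},\qquad(\xi,l)\in\mathbb Z^{N}\times\mathbb Z.$$
The expression in parentheses is at least $\tau^2|\xi|^2/4+l^2/(2N^2)$, and $\tau^2q^2\ge N^3$. Hence the coefficients with $\xi\ne0$ sum to at most $e^{-N^2}$. Up to that error, $a'$ is uniform and $b=a'\cdot s+e_1$, with independent $e_1\sim\mathcal N(0,2N^{-2})$.

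Next consider $a''=(q^{i-1}\vartheta_j)_{j,i}+g_2$, where $\vartheta$ is uniform and $g_2\sim\mathcal N(0,\tau^2I)$. Its $k$ blocks are independent. Each has Fourier coefficients
$$\mathbf 1\Big\{\sum_i\xi_iq^{i-1}=0\Big\}e^{-2\pi^2\tau^2|\xi|^2}.$$
If a nonzero $\xi$ satisfies the constraint, its first nonzero coordinate is divisible by $q$, so $|\xi|\ge q$. The density of each block is therefore uniformly within $e^{-\pi^2N^3}(C/\tau)^k$ of one.

Sample $\vartheta$ from its conditional law given $a''=a'$. Since $a''\cdot s=S\cdot\vartheta+g_2\cdot s$ modulo one, the result has the required law.

To sample, propose each $\vartheta_j$ uniformly, and accept with probability proportional to the product of its $k$ wrapped Gaussian densities. The acceptance probability is at least $\frac12(c\tau)^k$. Thus $e^{O(k\log k)}$ trials make the failure probability at most $e^{-N^2}$. ∎

**Lemma 6.** *Given $A_0\in[0,A]$ and $b=\varphi+e'\bmod1$, with $\varphi$ unknown and $e'\sim\mathcal N(0,3N^{-2})$, one can sample in polynomial time from a law within total variation $e^{-2N}$ of $\mathcal N(A_0\cos2\pi\varphi,\sigma^2)$.*

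*Proof.* Let $p_0$ be the standard normal density, let $\mathrm{He}_j$ be the Hermite polynomials, and put $a_0=A_0/\sigma$. After division by $\sigma$, the target density is
$$p_0(y)\sum_{j\ge0}\frac{a_0^j\cos^j(2\pi\varphi)}{j!}\,\mathrm{He}_j(y).$$

For $j\le N$, multiply the $l$-th Fourier coefficient of $\cos^j(2\pi\,\cdot)$ by $e^{6\pi^2l^2/N^2}$. This gives a trigonometric polynomial $C_j$ with $\|C_j\|\le e^{60}$ and $\mathbb E\,C_j(b)=\cos^j(2\pi\varphi)$. Define the signed density
$$\tilde p(y\mid b)=p_0(y)\sum_{j\le N}\frac{a_0^jC_j(b)}{j!}\,\mathrm{He}_j(y),$$
which integrates to one. Since $\mathrm{He}_j$ has $L^2(p_0)$ norm $\sqrt{j!}$, its average over $e'$ is within $2a_0^N$ of the target in $L^1$.

For $|y|\le N$ and $j\le N$, we have $|\mathrm{He}_j(y)|\le(2N)^j$. As $Na_0\to0$, the ratio $\tilde p/p_0$ lies in $[\frac12,\frac32]$ on this interval. Outside it, the absolute mass of $\tilde p$ is at most $Ce^{-N^2/4}$, by Cauchy–Schwarz. Rejection sampling from the normalized restriction to $[-N,N]$ proves the claim. ∎

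### E.3 The distinguisher

To simulate a record, draw independent uniform inputs, starting $k$ steps early. For each run, take a fresh sample $(\vartheta,b)$ from Lemma 5. For $j\ge1$, replace $t_j$ by a uniformly chosen solution of $4t_j=\vartheta_j\bmod1$ in $[-\frac12,\frac12)$. Generate the output at the end of the run by Lemma 6 with $A_0=A\Gamma$. All other outputs are pure noise. Train the learner on this record.

Let $E_0$ be the event that a test record ends in a run with all $|t_j|\le\frac18$. It has probability $\frac18(8k)^{-k}$. Given $E_0$, we have $\Gamma=1$ and $\vartheta$ is uniform. Simulate a test record conditioned on $E_0$, using one more sample $(\vartheta,b)$ for the final run and withholding its last output.

Run the learner for at most $T$ steps in total. Divide its prediction by $A$ and clip it to $[-1,1]$, obtaining $Y$. Set $Y=0$ if it has not finished. Accept with probability $\frac12(1+Y\cos2\pi b)$.

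If the labels are uniform, the final $b$ is independent of $Y$. The acceptance probability is $\frac12$.

For LWE samples, Lemmas 4–6 show that the simulated records are within total variation $O(Te^{-2N})=o(1)$ of records from the system. Suppose the learner has accuracy
$$\varepsilon\le\tfrac1{10}A\sqrt{\mathbb P(E_0)}=\exp\big(-O((k\log k)^\gamma)\big).$$
On true records, $\mathbb E[(Y-\cos2\pi S\cdot\vartheta)^2\mid E_0]\le1/100$. Since $S\ne0$, we have $\mathbb E\cos^2(2\pi S\cdot\vartheta)=\frac12$. Hence
$$\mathbb E[Y\cos2\pi b]\ge e^{-6\pi^2/N^2}\Big(\frac12-\frac1{10}\Big)-o(1),$$
and the advantage exceeds $1/10$.

The learner reads at most $T$ bits, and the samplers use explicit smooth densities. Implementing them with $\operatorname{poly}(N,T)$ bits of precision changes the advantage by $o(1)$. The total cost is $T^{O(1)}e^{O(k\log k)}$.

Finally, for a given $\varepsilon$ we may take $k=\lfloor cL^{1/\gamma}/\log L\rfloor$. Assumption 3 then gives $\log T\ge N^{1-o(1)}=L^{2/\gamma-o(1)}$. ∎
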